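\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Unknown Loss Ranges Against\\ General Comparators for Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how data dependent a bandit regret guarantee against general comparators can be. A learner has $M$ arms and $T$ rounds, and competes with a given class of arm sequences. No guarantee expressed through the per-round loss ranges can be smaller than the minimax regret of a learner who is told these ranges in advance. We show that the best factor within which this benchmark can be matched, in the worst case over classes, is $\min\{(MT)^{1/4},T^{1/3}\}$ up to powers of $\log T$. The lower bound uses losses in $[-1,1]$ and holds even when only the order of the ranges is unknown. The upper bound holds for every class and all real losses, by an algorithm that needs no information about their scale. Both bounds extend to the two-round ranges of Gokcesu and Gokcesu, for which the algorithm is also translation invariant. The main tool is a structural property of every class that has small minimax bandit regret.
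\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
In the adversarial bandit problem \cite{auer,bubeck}, a learner repeatedly selects one of $M$ arms and observes the loss of that arm alone. Its performance over $T$ rounds is compared with the best member of a class $\cS$ of arm sequences. Fixed, switching, contextual and periodic comparators are all of this form.

The size of the losses may change greatly from one round to the next. A data dependent guarantee replaces a global bound on the losses by the realized sequence of ranges $\Delta=(\Delta_1,\ldots,\Delta_T)$. Such guarantees have a natural limit. Let $V(\Delta)$ be the minimax bandit regret against $\cS$ when $\Delta$ is announced before the game. Every valid bound that is nondecreasing in the ranges is at least $V(\Delta)$. We ask how closely a single algorithm can follow $V(\Delta)$ for all $\Delta$ at once.

\subsection{Comparisons}
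Our starting point is the work of Gokcesu and Gokcesu \cite{gokcesu}. For comparators of complexity $W$, they give the bound $6(W\sum_t\Delta_t^2)^{1/2}$ under full feedback. Under bandit feedback, their bound is, up to logarithms, $MW$ times the sum of the $\lceil\sqrt{T/(MW)}\rceil$ largest ranges, each measured over two consecutive rounds. These bounds do not register where the comparators disagree. For the sequences that leave the first arm at most once and for unit ranges, they are at least of order $\sqrt T$, whereas $V\le2$. A ratio of order $\sqrt T$ is already achieved, for every class, by following one comparator blindly.

Bandit algorithms for losses of unknown scale are given in \cite{hadiji,putta,chen1,chen2}, and second order path length bounds for bounded losses in \cite{zhang}. These works compete with fixed arms. The lower bounds in \cite{gerch} show that the differences between the arms within a round cannot serve as the range, so some reference level for the losses is needed.

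With full feedback, Foster, Rakhlin and Sridharan \cite{zigzag} ask the analogous question of matching the empirical Rademacher complexity, and relate it to martingale inequalities. Chase et al.\ \cite{chase} determine how much advance knowledge of the instances can reduce mistake bounds. Neither work treats bandit feedback.

The closest lower bound is due to Wei, Luo and Agarwal \cite{wei}. For contextual bandits with a loss predictor of total squared error $\mathcal E$, they show that the optimal regret scales as $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$. As in \cite{daniely,hadiji}, their construction makes exploration costly and then hides gains where the learner does not look. We use this idea too. In their setting the cost of exploration is part of the predictor and does not enter $\mathcal E$, whereas our benchmark accounts for all losses. We know of no earlier work that determines the best ratio to $V$.

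\subsection{Contributions}
Let
\begin{align}
\rho\triangleq\min\{(MT)^{1/4},\,T^{1/3}\}.\label{eq:rho}
\end{align}
For every class, we give an algorithm with regret $O(\rho\log^4T)\,V(\Delta)$ on every loss sequence. For every $M$ and $T$, we construct a class on which each algorithm has regret $\Omega(\rho/\log T)\,V(\Delta)$ on some loss sequence. Thus, up to logarithms, the price of unknown ranges is $T^{1/4}$ for two arms. It grows as $M^{1/4}$ until $M=T^{1/3}$, and further arms do not increase it.

The upper bound rests on a consequence of small bandit regret. If the minimax regret on a set of rounds is $r$, then about $r^2$ round--arm pairs contain all but $O(r)$ of the deviations of each comparator from a fixed one. This lets us prune the arms once, for all range sequences simultaneously. The rest of the analysis adapts the disambiguation argument of Alon et al.\ \cite{alon} and uses minimax duality as in \cite{abernethy}. The class in the lower bound is a random tree code in the spirit of \cite{schulman}.

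\subsection{Organization}
\begin{itemize}
\item Section~\ref{sec:problem} defines the benchmark and the price.
\item Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:regret} bounds its regret.
\item Section~\ref{sec:lower} proves the matching lower bound.
\item Section~\ref{sec:ext} transfers both bounds to the ranges of \cite{gokcesu}.
\end{itemize}

\section{Problem Description}\label{sec:problem}
Let $M,T\ge2$ and $[n]=\{1,\ldots,n\}$. The learner knows a nonempty class $\cS\subseteq[M]^T$. The losses $l=(l_{t,m})\in\mathbb R^{T\times M}$ are fixed before the game. In round $t$, the learner draws an arm $i_t$ and observes only $l_{t,i_t}$. Its regret is
\begin{align*}
R(l)\triangleq\E\sum_{t=1}^Tl_{t,i_t}-\min_{s\in\cS}\sum_{t=1}^Tl_{t,s_t}.
\end{align*}
The range of round $t$ is $\Delta^l_t\triangleq\max_m|l_{t,m}|$. For $\Delta\in[0,\infty)^T$, the minimax regret with known ranges is
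\begin{align*}
V(\Delta)\triangleq\inf_{\text{algorithms}}\ \sup\{R(l):\Delta^l_t\le\Delta_t\text{ for all }t\}.
\end{align*}
The algorithms in this infimum also receive bandit feedback. The function $V$ is nonnegative, nondecreasing in each coordinate and positively homogeneous.

The \emph{price} $\Pi(M,T)$ is the infimum of the numbers $\alpha$ such that every class $\cS\subseteq[M]^T$ admits an algorithm with
\begin{align*}
R(l)\le\alpha\,V(\Delta^l)\quad\text{for all }l\in\mathbb R^{T\times M}.
\end{align*}
By the definition of $V$, we have $\Pi(M,T)\ge1$.

\section{The Algorithm}\label{sec:alg}
Fix a default comparator $s^0\in\cS$. A \emph{pair} is an element $(t,m)$ of $[T]\times[M]$. The \emph{deviations} of a comparator $s$ are the pairs in
\begin{align*}
\partial s\triangleq\{(t,s_t):s_t\ne s^0_t\}.
\end{align*}

\subsection{Pruning the Arms}
Before the game, we select a set of pairs $\Omega\subseteq\bigcup_{s\in\cS}\partial s$ with at most $\rho$ pairs in each round. It is constructed in Lemma~\ref{lem:prune}. In round $t$, the learner uses only the arms in
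\begin{align*}
\cM_t\triangleq\{s^0_t\}\cup\{m:(t,m)\in\Omega\},
\end{align*}
whose number $K_t$ is at most $2\rho$. For $s\in\cS$, the pruned comparator $\bar s$ has $\bar s_t=s_t$ if $(t,s_t)\in\Omega$, and $\bar s_t=s^0_t$ otherwise.

\subsection{A Full Feedback Subroutine}
In round $t$, the subroutine outputs a distribution $p_t$ on $\cM_t$. It then receives a vector $g_t\in\mathbb R^{\cM_t}$ and a number $b_t\ge\max_m|g_{t,m}|$, where $b_t=0$ if $K_t=1$. The reciprocal of $b_t$ plays the role of a learning rate, although it arrives after the round and need not be monotone. The subroutine is constructed in Lemma~\ref{lem:sub}.

\subsection{Selection Rule}
Algorithm~\ref{alg:main} gives each arm in $\cM_t$ probability at least $\gamma=1/(4\rho)$ and passes importance weighted losses to the subroutine. The reference level $\mu_t$ may be any function of the past. We take $\mu_t=0$ until Section~\ref{sec:ext}.

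\begin{algorithm}[t]
\caption{Pruned Selection Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Construct $\Omega$ and set $\gamma=1/(4\rho)$
\For{$t=1,\ldots,T$}
\State Obtain $p_t$ from the subroutine
\State Set $q_{t,m}=(1-\gamma K_t)p_{t,m}+\gamma$ for $m\in\cM_t$
\State Draw $i_t\sim q_t$ and observe $l_{t,i_t}$
\State Set $y_t=l_{t,i_t}-\mu_t$ if $K_t\ge2$, and $y_t=0$ otherwise
\State Set $g_{t,m}=\one\{m=i_t\}\,y_t/q_{t,m}$ and $b_t=|y_t|/\gamma$
\State Pass $(g_t,b_t)$ to the subroutine
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

\subsection{Notations and Definitions}
\begin{enumerate}
\item $L\triangleq\log(2T)$. The letters $c,C$ denote positive universal constants, whose values may change between occurrences. We set $0/0=0$.
\item $\one_A$ is the indicator vector of $A\subseteq[T]$, and $\partial_As$ is the set of deviations of $s$ in the rounds of $A$.
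\item $\Delta[E]\triangleq\sum_{(t,m)\in E}\Delta_t$ for a set of pairs $E$.
\item $J\subseteq[T]$ is \emph{shattered} if there are maps $f_t:[M]\to\{0,1\}$ such that $(f_t(s_t))_{t\in J}$ takes all $2^{|J|}$ values as $s$ varies over $\cS$.
\item $D(b)\triangleq\max\{\sum_{t\in J}b_t:J\text{ is shattered}\}$ for $b\in[0,\infty)^T$. It is nondecreasing and positively homogeneous. If $K_t\ge2$, then $\{t\}$ is shattered, so $b_t\le D(b)$.
\item $A\subseteq[T]$ is \emph{$d$-thin} if all of its shattered subsets have at most $d$ elements.
\end{enumerate}

\subsection{Useful Lemmas on the Benchmark}
We first extract information about the class from the value of $V$.

\begin{lemma}\label{lem:basic}
For all $\Delta$ and $s\in\cS$, we have
\begin{align*}
\sum_{(t,m)\in\partial s}\Delta_t^2\le2V(\Delta)^2\quad\text{and}\quad D(\Delta)\le V(\Delta).
\end{align*}
\end{lemma}
\begin{proof}
Let $\xi_t$ be independent uniform signs. Given a set $J$ and maps $f_t$, put $l_{t,m}=\xi_t\Delta_t(2f_t(m)-1)$ for $t\in J$, and $l_{t,m}=0$ otherwise. Every learner has expected loss zero.

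Take $J=\{t:s_t\ne s^0_t\}$ and $f_t(m)=\one\{m=s_t\}$. The better of $s$ and $s^0$ has loss $-|\sum_J\xi_t\Delta_t|$. Khintchine's inequality $\E|\sum_J\xi_t\Delta_t|\ge(\frac12\sum_J\Delta_t^2)^{1/2}$ \cite{szarek} gives the first claim. If instead the maps $f_t$ shatter $J$, then some comparator has loss $-\sum_J\Delta_t$, which gives the second.
\end{proof}

In particular, following $s^0$ has regret at most $\sqrt{8T}\,V(\Delta^l)$. Lemma~\ref{lem:basic} would also hold with full feedback. The next result is specific to bandit feedback.

\begin{lemma}\label{lem:struct}
If $r\ge1$ and $V(\one_A)\le r$, there is a set of pairs $F_A$ such that
\begin{align*}
|F_A|\le CLr^2\quad\text{and}\quad|\partial_As\setminus F_A|\le16r\ \text{ for all }s\in\cS.
\end{align*}
\end{lemma}
\begin{proof}
Fix a learner whose regret is at most $2r$ whenever the ranges are bounded by $\one_A$. Let $F$ be any set of pairs with $n\triangleq\max_s|\partial_As\setminus F|>16r$. We show that adding at most $1536r^2$ pairs to $F$ reduces this maximum to at most $3n/4$. Starting from $F=\emptyset$, the lemma follows after $O(L)$ such steps.

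Lemma~\ref{lem:basic} gives $n\le2r^2$. Hence
\begin{align*}
\delta\triangleq\frac{8r}{n}<\frac12,\qquad\theta\triangleq\frac{n}{6144r^2}<\frac18.
\end{align*}
Call $(t,m)$ \emph{charged} if $t\in A$, $m\ne s^0_t$ and $(t,m)\notin F$. In environment $0$, the charged pairs have independent $\pm1$ losses of mean $\delta$, and all other losses are zero. Let $x_{t,m}$ be the probability that $i_t=m$ in this environment. The expected regret against $s^0$ is $\delta$ times the sum of $x_{t,m}$ over the charged pairs. That sum is therefore at most $2r/\delta=n/4$. Consequently, the set $G$ of charged pairs with $x_{t,m}\ge\theta$ has at most $n/(4\theta)=1536r^2$ elements.

Suppose that for some $s$ the set $E=\partial_As\setminus(F\cup G)$ has more than $3n/4$ elements. In environment $1$, change the means on $E$ to $-\delta$. Let $P_0,P_1$ be the laws of the learner's selections and observations in the two environments. Since $|E|\le n$, the chain rule for relative entropy gives
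\begin{align*}
\mathrm{KL}(P_0\|P_1)=\sum_{(t,m)\in E}x_{t,m}\,\delta\log\frac{1+\delta}{1-\delta}\le3n\theta\delta^2=\frac1{32}.
\end{align*}
By Pinsker's inequality, the total variation distance is at most $1/8$. In environment $1$, the learner thus selects at most $n\theta+n/8\le n/4$ pairs of $E$ in expectation, and its expected loss is at least $-\delta n/4$. The comparator $s$ uses at most $n$ charged pairs, so its expected loss is at most
\begin{align*}
-\delta|E|+\delta(n-|E|)<-\delta n/2.
\end{align*}
The expected regret exceeds $\delta n/4=2r$, a contradiction. Adding $G$ to $F$ therefore completes the step.
\end{proof}

The set $F_A$ depends on $A$, which the learner does not know. The next two lemmas produce one set that serves all range sequences.

In both proofs we may assume $V(\Delta)=1$. Indeed, the claims are homogeneous, and if $V(\Delta)=0$, then $\Delta$ vanishes on all deviations by Lemma~\ref{lem:basic}. For $r\in\{1,2,4,\ldots\}$, define
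\begin{align}
A_r\triangleq\{t:1/r\le\Delta_t<2/r\},\quad\text{so that }V(\one_{A_r})\le r.\label{eq:levels}
\end{align}
A round that carries a deviation has $\Delta_t\le\sqrt2$. It therefore lies in some $A_r$ or has range zero.

\begin{lemma}\label{lem:few}
There is a set of pairs $\Omega_0$ with $|\Omega_0|\le CL\rho^4$ such that, for all $\Delta$ and $s\in\cS$,
\begin{align*}
\Delta[\partial s\setminus\Omega_0]\le CL\rho\,V(\Delta).
\end{align*}
\end{lemma}
\begin{proof}
If $\rho^4=MT$, take all pairs. Otherwise $T=\rho^3$. For each power of two $r\in[\rho,\rho^2]$, choose a maximal family $\mathcal B_r$ of disjoint sets $B\subseteq[T]$ with $|B|=\lceil\rho r\rceil$ and $V(\one_B)\le r$. It has at most $\rho^2/r$ members. Let $\Omega_0$ be the union, over all such $r$ and all $B\in\mathcal B_r$, of the sets $F_B$ that Lemma~\ref{lem:struct} gives for the parameter $r$. Then
\begin{align*}
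|\Omega_0|\le\sum_r\frac{\rho^2}{r}\,CLr^2\le2CL\rho^4.
\end{align*}

Now fix $\Delta$ and $s$, and split the rounds according to \eqref{eq:levels}. The levels $r<\rho$ have $\Delta_t\le\rho\Delta_t^2$, so they contribute at most $2\rho$ in total by Lemma~\ref{lem:basic}. The levels $r>\rho^2$ contribute at most $2T/\rho^2=2\rho$ in total.

Let $\rho\le r\le\rho^2$. Every subset $B$ of $A_r$ has $V(\one_B)\le r$. By maximality, at most $\rho r$ rounds of $A_r$ lie outside the members of $\mathcal B_r$. Within these members, $s$ has at most $16r\cdot\rho^2/r\le16\rho r$ deviations outside $\Omega_0$. The level thus contributes at most $17\rho r\cdot2/r=34\rho$, and there are $O(L)$ such levels.
\end{proof}

\begin{lemma}\label{lem:prune}
There is a set $\Omega\subseteq\bigcup_s\partial s$ with at most $\rho$ pairs in each round such that, for all $\Delta$ and $s\in\cS$,
\begin{align}
\Delta[\Omega]&\le CL^2\rho^2\,V(\Delta),\label{eq:mass}\\
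\Delta[\partial s\setminus\Omega]&\le CL^2\rho\,V(\Delta).\label{eq:rest}
\end{align}
\end{lemma}
\begin{proof}
Start with $\Omega_1=\emptyset$. While some $s$ has at least $\rho^2$ deviations in $\Omega_0\setminus\Omega_1$, add them to $\Omega_1$. The process stops after at most $CL\rho^2$ steps, so $\Omega_1$ is covered by the deviations of that many comparators. Afterwards, every $s$ has fewer than $\rho^2$ deviations in $\Omega_0\setminus\Omega_1$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}, their ranges sum to at most $\sqrt2\rho$. With Lemma~\ref{lem:few}, this gives $\Delta[\partial s\setminus\Omega_1]\le CL\rho$.

Next we bound $\Delta[\Omega_1]$. For a level $r\le\rho^2$, apply Lemma~\ref{lem:struct} to $A_r$. Each covering comparator has at most $16r$ deviations in these rounds outside $F_{A_r}$. Hence the number of pairs of $\Omega_1$ in the rounds of $A_r$ is at most
\begin{align*}
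CLr^2+16r\cdot CL\rho^2=O(Lr\rho^2).
\end{align*}
Each such level contributes $O(L\rho^2)$. The levels $r>\rho^2$ together contribute at most $2|\Omega_0|/\rho^2=O(L\rho^2)$. Thus $\Delta[\Omega_1]\le CL^2\rho^2$.

Finally, obtain $\Omega$ by deleting from $\Omega_1$ every round in which it has more than $\rho$ pairs. The ranges of the deleted rounds sum to at most $\Delta[\Omega_1]/\rho\le CL^2\rho$. A comparator has at most one deviation in each round, so \eqref{eq:rest} follows.
\end{proof}

\subsection{Useful Lemmas on the Subroutine}
A \emph{pattern} is a sequence $P$ with $P_t\in\cM_t\cup\{*\}$. It \emph{fits} $(s,A)$ if $P_t\in\{\bar s_t,*\}$ for all $t$, and $P_t=\bar s_t$ for all $t\in A$. The halving argument in the next proof is from \cite{alon}. We apply it to one-sided partial strings, so that a pattern never names a wrong arm, even outside $A$.

\begin{lemma}\label{lem:pattern}
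For each integer $d\ge1$, there is a set $\cP$ of patterns with $\log|\cP|\le CdL^3$ that contains a fit for every $(s,A)$ with $s\in\cS$ and $A$ $d$-thin.
\end{lemma}
\begin{proof}
Encode the arms of each $\cM_t$ by distinct binary words of length $\lceil\log_2(2\rho)\rceil$. A \emph{test} $f$ reads one digit position or its complement, and $f_t(m)$ denotes its value on $m\in\cM_t$. There are $O(L)$ tests.

Fix a test. To each $(s,A)$ with $A$ $d$-thin, associate the partial string
\begin{align*}
u_t=\begin{cases}1,&f_t(\bar s_t)=1,\\0,&f_t(\bar s_t)=0\text{ and }t\in A,\\\text{undefined},&\text{otherwise}.\end{cases}
\end{align*}
For a family $\cG$ of these strings, let $\sigma(\cG)$ count the sets $J$ on which members of $\cG$ realize all $2^{|J|}$ fully defined binary words. Such a $J$ is shattered, because $\bar s_t$ is a function of $s_t$. It is also contained in a $d$-thin set, because the all-zero word is realized. Hence $|J|\le d$ and $\sigma(\cG)\le(T+1)^d$.

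Write $\cG_{t,j}$ for the members of $\cG$ with $u_t=j$. A set $J$ counted for $\cG_{t,0}$ or $\cG_{t,1}$ omits $t$ and is counted for $\cG$. If it is counted for both, then $J\cup\{t\}$ is counted for $\cG$ as well. Therefore
\begin{align}
\sigma(\cG_{t,0})+\sigma(\cG_{t,1})\le\sigma(\cG).\label{eq:halve}
\end{align}

We complete a given string $u$ as follows. Start with the family $\cG$ of all the strings and scan $t=1,\ldots,T$. Let $j$ maximize $\sigma(\cG_{t,j})$, with ties resolved as $0$. If $u_t=1-j$, make a \emph{correction}: write $1-j$ and replace $\cG$ by $\cG_{t,1-j}$. Otherwise write $j$. By \eqref{eq:halve}, each correction at least halves $\sigma(\cG)$. Since $u$ remains in $\cG$, we always have $\sigma(\cG)\ge1$, so there are at most $d\log_2(T+1)$ corrections. Their positions determine the completion. Thus at most $\exp(CdL^2)$ completions arise.

For each choice of one completion $U^f$ per test, form a pattern by setting $P_t=m$ if $f_t(m)=U^f_t$ for all $f$, and $P_t=*$ if there is no such $m\in\cM_t$. This gives at most $\exp(CdL^3)$ patterns. The completions obtained from $(s,A)$ satisfy $U^f_t\ge f_t(\bar s_t)$ for all $t$, with equality on $A$. Hence $P_t=\bar s_t$ on $A$. If $P_t=m$ in any round, then $f_t(m)\ge f_t(\bar s_t)$ for every digit and its complement, which forces $m=\bar s_t$.
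\end{proof}

\begin{lemma}\label{lem:mart}
Let $A$ be a random set that is always $d$-thin, and let $X_t\in[-1,1]^{\cM_t}$ vanish for $t\notin A$. Suppose that $X_t$ and $\one\{t\in A\}$ are adapted to a filtration with conditional expectations $\E_t$. Define
\begin{align*}
Y_{t,m}\triangleq\E_{t-1}[X_{t,m}-X_{t,m}^2]-X_{t,m}.
\end{align*}
Then $\E\max_{s\in\cS}\sum_tY_{t,\bar s_t}\le CdL^3$.
\end{lemma}
\begin{proof}
We use $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $e^z(1-z)\le1$ for all $z$. Together they give $\E_{t-1}e^{Y_{t,m}}\le1$.

Let $\pi_t=\E_{t-1}\one\{t\in A\}$. Define $Y_{t,*}=\pi_t$ if $t\notin A$, and $Y_{t,*}=-\infty$ if $t\in A$. Then $\E_{t-1}e^{Y_{t,*}}=e^{\pi_t}(1-\pi_t)\le1$. Hence $\E\exp(\sum_tY_{t,P_t})\le1$ for every fixed pattern $P$.

If $t\notin A$, then $Y_{t,m}\le\pi_t=Y_{t,*}$ for all $m$. A pattern that fits $(s,A)$ therefore satisfies $\sum_tY_{t,\bar s_t}\le\sum_tY_{t,P_t}$. With $\cP$ from Lemma~\ref{lem:pattern}, Jensen's inequality gives
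\begin{align*}
\E\max_s\sum_tY_{t,\bar s_t}\le\log\E\sum_{P\in\cP}e^{\sum_tY_{t,P_t}}\le\log|\cP|,
\end{align*}
which is at most $CdL^3$.
\end{proof}

\begin{lemma}\label{lem:sub}
There is a deterministic subroutine such that, for every input sequence and every $s\in\cS$,
\begin{multline}
\sum_t\big(\langle p_t,g_t\rangle-g_{t,\bar s_t}\big)\\\le\sum_t\sum_m\frac{p_{t,m}g_{t,m}^2}{b_t}+CL^4D(b).\label{eq:sub}
\end{multline}
Its outputs are unchanged if all inputs are multiplied by a positive number.
\end{lemma}
\begin{proof}
We first assume $D(b)\le1$, so that $b_t\le1$, and prove \eqref{eq:sub} with last term $CL^4$.

Round each $g_{t,m}$ toward zero to a multiple of $1/T$. If $b_t<1/T$, the rounded vector is zero, and we set $a_t=0$. Otherwise, round $b_t$ up to a power of two $a_t$. Then $D(a)\le2$. Replacing $(g,b)$ by the rounded $(g,a)$ changes the left side of \eqref{eq:sub} by at most $2$ and does not increase the quadratic term. It suffices to treat the rounded sequences, of which there are finitely many.

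Consider the finite game in which the adversary chooses a rounded sequence, and the learner chooses a rule that selects $m_t\in\cM_t$ from the earlier inputs. The learner pays
\begin{align*}
\sum_t\big(g_{t,m_t}-g_{t,m_t}^2/a_t\big)-\min_s\sum_tg_{t,\bar s_t}.
\end{align*}
A mixed strategy defines $p_t$ as the law of $m_t$ for the given earlier inputs. By the minimax theorem, it is enough to bound the payment of a best response to an arbitrary distribution on the rounded sequences.

Let $m_t$ minimize $\E_{t-1}[g_{t,m}-g_{t,m}^2/a_t]$ over $m\in\cM_t$. For each power of two $\alpha\in[1/T,1]$, put $X^\alpha_t=\one\{a_t=\alpha\}g_t/\alpha$, and define $Y^\alpha$ as in Lemma~\ref{lem:mart}. Then
\begin{align*}
\E_{t-1}[g_{t,m}-g_{t,m}^2/a_t]-g_{t,m}=\sum_\alpha\alpha Y^\alpha_{t,m}.
\end{align*}
By the choice of $m_t$, the expected payment is at most
\begin{align*}
\E\max_s\sum_t\sum_\alpha\alpha Y^\alpha_{t,\bar s_t}\le\sum_\alpha\alpha\,\E\max_s\sum_tY^\alpha_{t,\bar s_t}.
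\end{align*}
Since $D(a)\le2$, the set $\{t:a_t=\alpha\}$ is $(2/\alpha)$-thin. By Lemma~\ref{lem:mart}, each of the $O(L)$ terms is at most $CL^3$. This settles the normalized case.

For general inputs, the subroutine computes $d_t=D(b_1,\ldots,b_t,0,\ldots,0)$ after round $t$. It selects $s^0_t$ up to and including the first round with $d_t>0$, and restarts after that round. All earlier inputs are zero. Following a restart after round $\tau$, it runs the normalized strategy on the inputs divided by $2d_\tau$, with the first $\tau$ inputs replaced by zero. It restarts again after the first round with $d_t>2d_\tau$.

The inputs after $\tau$ and strictly before the next restart round, padded with zeros, satisfy the normalization. These rounds contribute their quadratic terms plus $CL^4d_\tau$. The restart round $\tau$ itself contributes at most $2b_\tau\le2d_\tau$. The values $d_\tau$ at least double between restarts, so they sum to at most $2D(b)$. This proves \eqref{eq:sub}. The invariance is clear from the construction.
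\end{proof}

\subsection{Regret Bound}
\begin{theorem}\label{thm:upper}
Let $\Delta$ be a deterministic sequence such that $|l_{t,m}-\mu_t|\le\Delta_t$ always holds for all $t,m$. For every class $\cS$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
R(l)\le C\rho\log^4(2T)\,V(\Delta).
\end{align*}
In particular, with $\mu_t=0$, this holds for $\Delta=\Delta^l$.
\end{theorem}
\begin{proof}
Fix a best comparator $s$. Replacing it by $\bar s$ changes its loss by at most $2\Delta[\partial s\setminus\Omega]$. Rounds with $K_t=1$ cause no regret against $\bar s$.

Consider a round with $K_t\ge2$. Given the past, $g_{t,m}$ has mean $l_{t,m}-\mu_t$. Using $q_t$ in place of $p_t$ costs at most $2\gamma K_t\Delta_t$. Since $\gamma K_t\le1/2$, we have $q_{t,m}\ge p_{t,m}/2$, and so
\begin{align*}
\sum_m\frac{p_{t,m}g_{t,m}^2}{b_t}\le\frac{2\gamma|y_t|}{q_{t,i_t}}.
\end{align*}
The conditional mean of the right side is at most $2\gamma K_t\Delta_t$.

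The sum of $K_t\Delta_t$ over these rounds is at most $2\Delta[\Omega]$. Moreover, $b_t\le\Delta_t/\gamma$, so $D(b)\le V(\Delta)/\gamma$ by Lemma~\ref{lem:basic}. Taking expectations in \eqref{eq:sub} gives
\begin{align*}
R(l)\le2\Delta[\partial s\setminus\Omega]+8\gamma\Delta[\Omega]+\frac{CL^4V(\Delta)}{\gamma}.
\end{align*}
The result follows from \eqref{eq:mass}, \eqref{eq:rest} and $\gamma=1/(4\rho)$.
\end{proof}

\begin{remark}
Both the pruning and the subroutine are obtained from minimax strategies. Theorem~\ref{thm:upper} describes what is achievable with bandit feedback, and makes no claim about running time.
\end{remark}

\section{Lower Bound}\label{sec:lower}
We use two ranges. The small one makes exploration expensive, while the large one carries gains that are hidden anew in each of many stages. The stages are linked by a tree code. As a result, a learner who knows the ranges faces essentially one choice, namely when to stop following a single sequence.

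Assume $\rho\ge4$ and set
\begin{align*}
k&=\lfloor\rho/2\rfloor,& M'&=\min\{M-1,k\},\\
h&=\lceil k^2/M'\rceil,& N&=hM'.
\end{align*}
Then $h\ge k\ge2$ and $k^2\le N\le2k^2$. We use the first $T_0=k^2h$ rounds. By \eqref{eq:rho},
\begin{align}
T_0\le2\max\{k^3,\,2k^4/M\}\le T/4.\label{eq:room}
\end{align}
Divide them into $k$ consecutive \emph{stages}, each consisting of $k$ \emph{cells} of $h$ rounds. A cell contains exactly $N$ pairs $(t,m)$ with $2\le m\le M'+1$.

For every stage $j$, every cell $z$ of that stage and every word $u\in[N]^{j-1}$, we will choose a bijection $\phi_{u,z}$ from $[N]$ to the $N$ pairs of $z$. The class $\cS$ has one comparator $s^x$ for each $x\in[N]^k$. In cell $z$ of stage $j$, it uses the pair $\phi_{(x_1,\ldots,x_{j-1}),z}(x_j)$. In all other rounds, it selects arm $1$. Let $A_x$ be the set of the $k^2$ rounds in which $s^x$ leaves arm $1$.

\begin{lemma}\label{lem:code}
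The bijections can be chosen so that the following holds. Whenever $x$ and $y$ first differ at position $j$, the sets $A_x$ and $A_y$ share fewer than $\beta\triangleq2k\log_2(2N)$ rounds in stages $j,\ldots,k$.
\end{lemma}
\begin{proof}
Choose the bijections independently and uniformly. In a cell of stage $j$, the two comparators leave arm $1$ in the same round with probability $(M'-1)/(N-1)\le1/h$. In a later cell, this probability is $1/h$. These events are independent across cells, so their number $Z$ satisfies $\E2^Z\le(1+1/k)^{k^2}\le e^k$. By Markov's inequality and a union bound over $x,y$, the probability of a failure is at most $N^{2k}e^k2^{-\beta}=(e/4)^k<1$.
\end{proof}

Fix such bijections. For $x\in[N]^k$ and $t\le T_0$, define
\begin{align*}
l^x_{t,m}=\begin{cases}0,&m=1,\\-1,&m=s^x_t\ne1,\\1/k,&\text{otherwise},\end{cases}
\end{align*}
and let all later losses be zero. The range sequence $\Delta^x$ of $l^x$ equals $1$ on $A_x$ and $1/k$ on the rest of $[T_0]$.

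\begin{lemma}\label{lem:known}
For every $x$, we have $V(\Delta^x)\le Ck\log k$.
\end{lemma}
\begin{proof}
Consider arbitrary losses with ranges bounded by $\Delta^x$. Outside $A_x$, select arm $1$. Any comparator leaves this arm at most $k^2$ times and gains at most $2/k$ each time, so the regret on these rounds is at most $2k$.

On $A_x$, use $k+1$ experts. Expert $j$ follows $s^x$ in the stages before $j$ and selects arm $1$ afterwards. Expert $k+1$ is $s^x$ itself. By Lemma~\ref{lem:code}, every other comparator differs from some expert in fewer than $\beta$ rounds of $A_x$.

For $n$ rounds, $K$ arms, $Q$ experts and losses in $[0,1]$, Exp4 has expected regret at most $\sqrt{2nK\log Q}$ \cite[Sec.~4.2]{bubeck}. Here $n=k^2$, only two arms are recommended in each round, and the losses lie in $[-1,1]$. Hence
\begin{align*}
V(\Delta^x)\le2k+2\beta+4k\sqrt{\log(k+1)},
\end{align*}
which is $O(k\log k)$.
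\end{proof}

\begin{lemma}\label{lem:unknown}
Every algorithm has $R(l^x)\ge k^2/6$ for some $x$.
\end{lemma}
\begin{proof}
Draw $x$ uniformly. The comparator $s^x$ selects a best arm in every round, so each round contributes nonnegative regret against it.

Fix a stage $j$, and condition on $x_1,\ldots,x_{j-1}$ and on the learner's random seed. This fixes the history before the stage, while $x_j$ remains uniform. The $N$ values of $x_j$ place the losses $-1$ of this stage on $N$ disjoint sets of $k$ pairs.

Simulate the stage, answering $0$ when the learner selects arm $1$ and $1/k$ otherwise. Let $E$ consist of the first $\lfloor N/2\rfloor$ selected pairs with $m\ne1$, or of all of them if there are fewer. With probability at least $1/2$, the true set of $k$ pairs is disjoint from $E$. Assume that this happens.

If $|E|=\lfloor N/2\rfloor$, the real run agrees with the simulation until all of $E$ has been selected. The learner then pays at least $\lfloor N/2\rfloor/k\ge k/3$ on these pairs. If $E$ is smaller, the two runs agree throughout the stage, and the learner misses all $k$ gains. The expected regret of each stage is thus at least $k/6$. Summing over the stages and choosing a worst $x$ proves the claim.
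\end{proof}

\begin{theorem}\label{thm:lower}
If $\rho\ge4$, there is a class $\cS\subseteq[M]^T$ such that every algorithm has a loss sequence $l\in[-1,1]^{T\times M}$ with
\begin{align*}
R(l)\ge c\rho^2\quad\text{and}\quad V(\Delta^l)\le C\rho\log\rho.
\end{align*}
This remains true if the algorithm is given the multiset of ranges in advance.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:known} and~\ref{lem:unknown}. The sequences $\Delta^x$ are rearrangements of one another.
\end{proof}

\begin{corollary}\label{cor:main}
For all $M,T\ge2$,
\begin{align*}
\frac{c}{\log(2T)}\le\frac{\Pi(M,T)}{\min\{(MT)^{1/4},T^{1/3}\}}\le C\log^4(2T).
\end{align*}
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $\rho<4$, the lower bound follows from $\Pi\ge1$.
\end{proof}

\begin{remark}
The hard class has $W=\log|\cS|=\Theta(\rho\log\rho)$. For $M=2$, it also has $\sum_t(\Delta^x_t)^2\le2k^2$. The full feedback bound of \cite{gokcesu} is then $O(T^{3/8}\sqrt{\log T})$, while every bandit algorithm has regret $\Omega(\sqrt T)$ on one of the sequences $l^x$. We do not determine the price when $W$ is restricted to be much smaller than $\rho$.
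\end{remark}

\section{Translation Invariant Setting}\label{sec:ext}
The bandit bound of \cite{gokcesu} is stated for the extended ranges
\begin{align*}
\tilde\Delta^l_t\triangleq\max_m\max\{l_{t,m},l_{t-1,m}\}-\min_m\min\{l_{t,m},l_{t-1,m}\},
\end{align*}
where we take $l_0=l_1$. The price is the same when $V$ is evaluated at these ranges. For the upper bound, we borrow from \cite{gokcesu} the use of the last observed loss as the reference level.

\begin{corollary}
For every class, there is an algorithm with
\begin{align*}
R(l)\le C\rho\log^4(2T)\,V(\tilde\Delta^l)\quad\text{for all }l,
\end{align*}
whose selections are unchanged by any increasing affine map of the losses. If $\rho\ge4$, there is a class on which every algorithm has $R(l)\ge c(\rho/\log\rho)V(\tilde\Delta^l)>0$ for some $l$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:main} with $y_1=0$ and with $\mu_t=l_{t-1,i_{t-1}}$ for $t\ge2$. Then $|l_{t,m}-\mu_t|\le\tilde\Delta^l_t$ for $t\ge2$, and the proof of Theorem~\ref{thm:upper} bounds the regret of these rounds. The first round causes no regret if all comparators agree in it. Otherwise it costs at most $\tilde\Delta^l_1\le\sqrt2V(\tilde\Delta^l)$. Translations leave every $y_t$ unchanged, and Lemma~\ref{lem:sub} gives the invariance under scaling.

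For the lower bound, insert an idle round before each of the $T_0$ rounds of Section~\ref{sec:lower}, which \eqref{eq:room} permits. In an idle round, all losses are zero and all comparators select arm $1$. On the original rounds, the extended range is at most twice the old range. On all other rounds, selecting arm $1$ causes no regret, whatever the ranges are. Hence Lemma~\ref{lem:known} holds for the extended ranges with an extra factor of $2$, and Lemma~\ref{lem:unknown} is unaffected.
\end{proof}

\end{document}
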